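# A Gauss–Newton-like method with random step lengths: average polynomial complexity for complex Gaussian systems of equal degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** A rational model with linear numerator changes the Gauss–Newton matrix by a rank-one term, which for a square system only rescales the Newton step. We show that this freedom suffices to solve polynomial systems without a good initial point. For $n\ge2$ independent complex Gaussian (Kostlan) equations of a common degree $d\ge2$, we give a random choice of the complex rank-one term for which the iteration, started and if necessary restarted at the origin, returns a certified approximate zero. The average number of iterations is at most $(n^{5/4}+n\log d)\exp(C\sqrt{\log(n\log d)})$. A simpler rule without memory succeeds with probability $1-\delta$ in a number of iterations polynomial in $n$, $\log d$ and $1/\delta$.

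**Key words:** Rational approximation model, damped Newton method, polynomial systems, Smale's 17th problem, Brownian motion

## 1. Introduction

Let $F:\mathbb C^n\to\mathbb C^n$ be a polynomial map with Jacobian $J$. We seek one solution of
$$F(x)=0.\tag{1.1}$$
In [14] and [20], the linear model of $F$ was replaced by the rational model $F_k+J_ks/(1+a_k^{\mathrm T}s)$. Over $\mathbb C$ the resulting iteration reads
$$x_{k+1}=x_k-(J_k^*J_k+J_k^*F_ka_k^{\mathrm T})^{-1}J_k^*F_k.\tag{1.2}$$
Wang and Wang [20] were motivated by the failure of the Gauss–Newton method on strongly nonlinear problems. They proved local quadratic convergence for a secant choice of $a_k$, and asked how $a_k$ is best chosen.

If $J_k$ is invertible, then (1.2) is the damped Newton iteration
$$x_{k+1}=x_k+t_kq_k,\qquad q_k=-J_k^{-1}F_k,\qquad t_k=(1-a_k^{\mathrm T}q_k)^{-1}.\tag{1.3}$$
Every $t_k\neq0$ occurs, with $a_k=(1-1/t_k)\bar q_k/\|q_k\|^2$. So the global form of the question is whether step lengths alone can lead Newton's method to a root in a reasonable time.

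For $n=1$, Smale [16] proved that they can, for most polynomials. In [17], random complex step lengths were shown to give almost sure convergence in one variable. In several variables, short Newton steps follow the curve on which $F(x)$ is parallel to $F(x_0)$ [4, 15]. In [1], the path $F(x)=tF(x_0)$, $0\le t\le1$, was analyzed for Gaussian systems. The cost bound found there is polynomial in the Bézout number $d^n$, and a bound polynomial in the input size was left open.

Smale's 17th problem, which asks for such a bound for some algorithm, was solved by continuation from specially constructed start systems [3, 5, 11]. In [12], the average number of continuation steps was reduced to $O(n^4d^2)$, for arbitrary degrees at most $d$. In [8], the sup norm was used to control the step size, as it is below.

In this paper we show that (1.2), with suitable random $a_k$, solves Smale's problem for equations of a common degree. For fixed $d$ it needs $n^{5/4+o(1)}$ iterations on average (Theorem 4.2).

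The proof rests on one observation. The Newton curve is cut out by $n-1$ combinations of the equations, and these are independent of the remaining combination. Steps with random complex phases imitate Brownian motion on the curve. This motion preserves area and does not depend on the remaining equation, so it meets only typical condition numbers. Yet it drives the logarithm of the residual down at a constant rate.

Section 2 describes the methods. Section 3 compares them with Brownian motion, and Section 4 counts their iterations. Sections 5 and 6 discuss the results.

## 2. Description of the method

We write $F$ also for the homogenization of degree $d$ on $\mathbb C^{n+1}$, and identify $x$ with $[1:x]\in\mathbb P^n$. The origin is $o=[1:0]$. Distance on $\mathbb P^n$ is $\sqrt d$ times the Fubini–Study angle. We let $\|F\|_\infty$ be the maximum of $\|F\|$ on the unit sphere and $\|F\|_W\ge\|F\|_\infty$ the Bombieri–Weyl norm. Positive absolute constants are denoted by $c$ and $C$.

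For a point represented by a unit vector $X$, we use the chart
$$\chi(w)=[X+w/\sqrt d],\qquad h(w)=F(X+w/\sqrt d),\qquad w\in X^\perp .$$
Put
$$r=\|h(0)\|,\quad u=h(0)/r,\quad P=I-uu^*,\quad B=Ph'(0):X^\perp\to u^\perp .$$
Let $\alpha$ be the least singular value of $h'(0)$. Let $\sigma=\sigma_1\le\dots\le\sigma_{n-1}$ be the singular values of $B$, let $S=\sum_i\sigma_i^{-1}$, and let $v$ be a unit vector in $\ker B$. We write $r(X)$, $S(X)$ and so on when the point matters.

In any affine chart, the line through $X$ along the Newton vector is
$$\{Z:\ DF(X)Z\in\mathbb CF(X)\}.$$
This follows from Euler's identity. Hence a damped Newton step in any chart is a step (1.3), provided both points are finite and $J_k$ is invertible.

A point is an *approximate zero* if the projective Newton iteration $X\mapsto\chi(-h'(0)^{-1}h(0))$ reduces its distance to a zero by a factor $2^{1-2^k}$ in $k$ steps, for all $k$.

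Our methods depend on an integer $\lambda\ge\lambda_0=\lceil C_2(n\log d)^{20}\rceil$. Set
$$\varepsilon=\lambda^{-8},\qquad L=C_1\sqrt{n\log d+\log\lambda},\qquad R(X)=\frac{c_0}{S\log\lambda+L+L/r}.$$
The absolute constant $c_0$ is small, $C_1$ is large, and $C_2$ is chosen last and large. In particular $L\le\lambda^{1/30}$.

Both methods end with the same *finishing procedure*. Take $\lceil\log_2\log_2(\lambda^8d^2(1+\|F\|_W))\rceil$ full Newton steps for $h$ from $w=0$, and accept the resulting point if it satisfies
$$\alpha\ge\tfrac12\lambda^{-3},\qquad r\le\lambda^{-7}d^{-2}(1+\|F\|_W)^{-1}.\tag{2.1}$$

**Algorithm 2.1** (rule without memory)

**Step 0.** Set $X=o$.

**Step 1.** If $r\le\varepsilon$ and $\alpha\ge\lambda^{-3}$, apply the finishing procedure and stop.

**Step 2.** Draw $z$ uniformly from the complex disc $|z|\le\lambda^{-38}$. Replace $X$ by $\chi(zv)$ and go to Step 1.

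The second method combines Newton steps so that their deviations from the Newton curve cancel. It uses the complex composition coefficients of [18] (see also [9]). Start with the list $\mathcal G_1=(1)$. For $j\ge2$, let $\mathcal G_j$ be $\gamma_j\mathcal G_{j-1}$ followed by $\bar\gamma_j\mathcal G_{j-1}$, where $\gamma_j=\frac12+\frac i2\tan\frac{\pi}{2j}$. In the chart at $X$, let $V(w)$ be the multiple of $h'(w)^{-1}h(w)$ with $v^*V(w)=1$.

**Algorithm 2.2** (accelerated rule)

**Step 0.** Set $\lambda=\lambda_0$.

**Step 1.** Set $X=o$, $j=0$ and $p=\lceil4\sqrt{\log_2\lambda}\,\rceil$.

**Step 2.** If $r\le\varepsilon$, $S\ge\lambda$ or $j=\lambda$, go to Step 4.

**Step 3.** Draw $z$ uniformly from the disc $|z|\le R/12$, and set $w=0$. Run $2^p$ times through the list $\mathcal G_p$, performing for each entry $\gamma$ the iteration
$$w\leftarrow w+2^{-p}\gamma z\,V(w).$$
Replace $X$ by $\chi(w)$, increase $j$ by one and go to Step 2.

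**Step 4.** Apply the finishing procedure. If it is defined and accepts, return its point. Otherwise replace $\lambda$ by $\lambda^2$ and go to Step 1.

Each point produced from a random $z$ is a rational function of $z$ that equals $X$ at $z=0$. By induction, if $J(0)$ is invertible and $F(0)\ne0$, these points are almost surely finite and have $J$ invertible and $F\neq0$. So the random steps are well defined and have the form (1.2).

## 3. Convergence analysis

The following assumption is in force from now on.

**Assumption 3.1** *We have $n,d\ge2$. The coefficients of $F_1,\dots,F_n$ are independent centered circular complex Gaussians, and the coefficient of $X^{\mathbf k}$, $|\mathbf k|=d$, has variance $d!/\mathbf k!$.*

This law is invariant under unitary changes of the variables and of the equations. Let $\Omega$ be the event $\|F\|_\infty\le L$.

**Lemma 3.1** *We have $\mathbf P(\Omega^c)\le\lambda^{-3}$. On $\Omega$ the following hold.*

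*(a) The derivatives of $h$ of order at most three are bounded by $CL$ on $\|w\|\le1$.*

*(b) After a unitary identification, the 2-jets of $h$ at two points $X,Y$ differ by at most $CL\operatorname{dist}(X,Y)$. In particular, $r$ and $\alpha$ are $CL$-Lipschitz.*

**Proof** By Bernstein's inequality on great circles, $\|F\|_\infty$ is at most twice the maximum over a $1/(2d)$-net of the sphere. Such a net has at most $(Cd)^{2n+2}$ points, and $F$ is a standard Gaussian vector at each. A union bound gives the first claim.

Part (a) follows from $\|h(w)\|\le Le^{\|w\|^2/2}$ and Cauchy's estimates. For (b), rotate $X$ towards a unit vector $e\perp X$ at unit speed in our metric. By Euler's identity, the rate of change of $h(w)$ is
$$h'(w)e-(e^*w)\big(h(w)-h'(w)w/d\big).$$
This is $O(L)$ on the unit ball. Integrate along a geodesic and use Cauchy's estimates again. □

**Lemma 3.2** *Every point satisfying (2.1) is an approximate zero. On $\Omega$, the finishing procedure accepts whenever it starts with $r\le\varepsilon$ and $\alpha\ge\lambda^{-3}$.*

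**Proof** We use the Shub–Smale criterion [6, Chapter 16]. If $Z$ is a nonsingular zero and $\mu=\|F\|_W/\alpha(Z)$, then every point within angle $c/(d^{3/2}\mu)$ of $Z$ is an approximate zero.

Parts (a) and (b) of Lemma 3.1 hold for every $F$ with $\|F\|_W$ in place of $L$. Under (2.1), Kantorovich's theorem therefore gives a zero within distance $C\lambda^3r$, with $\mu\le C\lambda^3\|F\|_W$. The criterion applies.

In the second statement, the first Newton step has length at most $\lambda^{-5}$, and the Kantorovich number is at most $CL\lambda^{-2}$. So after $k$ steps $r\le L2^{-2^k}$ and $\alpha\ge\lambda^{-3}/2$. This gives (2.1). □

To allow long steps we use a norm adapted to $B$. For $\sigma>0$, define
$$\|y\|_B^2=|v^*y|^2+\sigma^{-1}y^*(B^*B)^{1/2}y,\qquad \kappa=S^{-1}\|B^\dagger Ph''(0)\|_B .$$
Here $B^\dagger$ is the pseudoinverse, and $\|\cdot\|_B$ also denotes the induced norms of linear and bilinear maps. On $\Omega$, if $S\le4\lambda$, then
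$$\|y\|\le\|y\|_B\le\lambda^{3/5}\|y\|,\qquad \|B^\dagger q\|_B\le\|q\|/\sigma.\tag{3.1}$$
We call $X$ *regular* if $r>\varepsilon$, $S<\lambda$ and $\kappa\le\log\lambda$. At a regular point, $R\ge\lambda^{-9}$.

**Lemma 3.3** *On $\Omega$, suppose that $\operatorname{dist}(X,Y)$ and the angle between $\mathbb CF(X)$ and $\mathbb CF(Y)$ are at most $\lambda^{-10}$. If $S(X)\le2\lambda$, then the values of $S$ at $X$ and $Y$ agree within a factor $2$, and so do those of $1+\kappa$.*

**Proof** After unitary identifications, $B$ and $Ph''(0)$ change by $O(L\lambda^{-10})$. Since $\sigma\ge1/(2\lambda)$, the claim for $S$ follows. Moreover $B^\dagger$ and $vv^*$ change by $O(L\lambda^{-8})$, and $(B^*B)^{1/2}$ changes by $O(L\lambda^{-5})$. Thus the two norms agree within a factor $1+O(L\lambda^{-4})$. The claim for $\kappa$ follows from (3.1) and $S\ge c/L$. □

The next lemma straightens the Newton curves. Put
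$$H(w)=\frac{r\,Ph(w)}{u^*h(w)},\qquad \Theta(w)=vv^*w+B^\dagger H(w).$$
The level sets of $H$ are the sets on which the line $\mathbb Ch(w)$ is constant.

**Lemma 3.4** *On $\Omega$, let $X$ be regular and $\|w\|_B\le R$. Then:*

*(a) $\|\Theta'(w)-I\|_B\le1/10$, and $V$ extends holomorphically as $V(w)=\Theta'(w)^{-1}v$.*

*(b) $r/2<r(\chi(w))<2r$ and $S(\chi(w))\ge S/2$.*

*(c) If $\|\Theta(w)-zv\|_B\le\eta R$ for some $z\in\mathbb C$, the angle between $\mathbb Ch(w)$ and $\mathbb Ch(0)$ is at most $\eta$.*

**Proof** (a) We have $\|h(w)-h(0)\|\le CLR\le Cc_0r$. Taylor's formula and (3.1) give
$$\|B^\dagger(Ph'(w)-B)\|_B\le\kappa SR+CLR^2/\sigma\le Cc_0,$$
and hence $\|B^\dagger Ph(w)\|_B\le2R$. Now
$$H'=\frac r{u^*h}Ph'-\frac r{(u^*h)^2}\,Ph\;u^*h' .$$
After multiplication by $B^\dagger$, the second term has norm at most $CRL/r\le Cc_0$. Since $B^\dagger B=I-vv^*$, the estimate follows. The vector $y=\Theta'^{-1}v$ satisfies $v^*y=1$ and $H'y=0$. The latter says that $h'y$ is parallel to $h$.

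(b) The claim for $r$ follows from the first estimate above and $\|w\|\le c_0$. Next, $M=\Theta'^{-1}B^\dagger$ satisfies $H'M=I$ and $v^*M=0$, so $M=(I-Vv^*)H'^\dagger$.

Let $By_i=\sigma_iu_i$ be a singular value decomposition. The $y_i$ and $v$ are orthogonal for $\|\cdot\|_B$, so $|y_i^*\Theta'^{-1}y_i|\ge8/9$. The trace norm of $M$ is thus at least $\sum_i|y_i^*Mu_i|\ge8S/9$. As $\|I-Vv^*\|\le10/9$, the trace norm of $H'^\dagger$ is at least $4S/5$.

Finally,
$$H'=\frac r{u^*h}\Big(I-\frac{hu^*}{u^*h}\Big)h' .$$
The projection in brackets has kernel $\mathbb Ch$. By Euler's identity, $H'$ is therefore the map $B$ of the point $\chi(w)$, composed on both sides with maps whose singular values are $1+O(c_0)$. This proves (b).

(c) The tangent of the angle is $\|H\|/r=\|B(\Theta-zv)\|/r\le CL\eta R/r\le\eta$. □

We turn to the Newton curve through the origin. Let $b=F(1,0)$ and
$$\mathcal C=\{X\in\mathbb P^n:\ F(X)\in\mathbb Cb\}.$$
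Choose a unitary $U$ uniformly among those that map $b$ to the first coordinate axis, and write $UF=(f,G)$ with $f$ scalar. Since $b$ is independent of the other coefficients of $F$, we have:

- $G$ is a Gaussian system of $n-1$ equations conditioned on $G(o)=0$, and $\mathcal C=\{G=0\}$.
- $f=\xi X_0^d+f^\circ$, where $X_0$ is the homogenizing variable and $f^\circ$ is a Gaussian form conditioned to vanish at $o$.
- $\xi$ has density $|\xi|^{2n-2}e^{-|\xi|^2}/(\pi(n-1)!)\le1/\pi$.
- $\xi$, $f^\circ$ and $G$ are independent.

By Bertini's theorem, $\mathcal C$ is almost surely a smooth compact complex curve. On $\mathcal C$ we always take $P$ to be the projection onto $b^\perp$. Then $\sigma$, $S$ and $\kappa$ depend only on $G$ and the point, while $r=|f|$. Put $g=d^{-1/2}Df(X)v$. Solving $h'(0)y=q$ by first using the rows of $G$ shows that, on $\Omega$,
$$\alpha\ge c\,\sigma|g|/L.\tag{3.2}$$

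Given $F$, let $(Y_t)$ be Brownian motion on $\mathcal C$ for the induced metric, with generator $\Delta/2$ and $Y_0=o$. Its law depends only on $G$. Let $\tau$ be the first time at which $r\le\varepsilon/2$, and let $T=C_3\log^2\lambda$ with $C_3$ a large absolute constant. The martingales in the next proof are familiar from the Brownian approach to value distribution theory [7].

**Lemma 3.5** *Fix $F\in\Omega$ with $\mathcal C$ smooth. Then $\mathbf P(\tau>T)$ and $\mathbf E(\tau-T)_+$ are at most $\lambda^{-20}$, and*
$$\mathbf E\int_0^\tau|g|^2r^{-2}(Y_t)\,dt\le C\log^2\lambda.\tag{3.3}$$
*For closed $E\subset\mathcal C$ and $0<\rho\le1$,*
$$\mathbf P(Y\text{ meets }E\text{ by time }T)\le8\rho^{-2}\int_0^{T+1}\mathbf P(\operatorname{dist}(Y_t,E)\le\rho)\,dt.\tag{3.4}$$

**Proof** In any of our charts, put $\Xi=\frac d2\log(1+\|w\|^2/d)$. Then $2\Xi$ is a Kähler potential of the metric, so $\Delta\Xi=2$ on $\mathcal C$. Also $\log r+\Xi$ is harmonic off the zeros of $f$. Hence $\log r(Y_t)+t$ is a martingale up to time $\tau$, with quadratic variation $\int|g|^2r^{-2}dt$.

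Optional stopping gives $\mathbf E\tau\le\log(2L/\varepsilon)\le10\log\lambda$ from every initial point. By the Markov property, $\mathbf P(\tau>20k\log\lambda)\le2^{-k}$. This gives the tail bounds and $\mathbf E\tau^2\le C\log^2\lambda$. Itô's isometry then gives (3.3).

In the chart centered at the initial point, $\Xi(Y_t)-t$ is a martingale until $Y$ has moved a distance $\rho$. At that moment $\Xi\ge\rho^2/2$. So, with probability at least $1/2$, the motion stays within distance $\rho$ for a time $\rho^2/4$. Applying this at the hitting time of $E$ proves (3.4). □

The following estimates are the core of the argument.

**Lemma 3.6** *For every $t\ge0$ and $x>0$, the quantities at $Y_t$ satisfy the following, where $S_\lambda=\min(S,\lambda)$.*

*(a) $\mathbf P(\sigma\le x)\le n^2x^3$ and $\mathbf P(\kappa\ge C+x)\le\sqrt n\,e^{-cx^2}$.*

*(b) $\mathbf ES_\lambda^2\le Cn^{5/4}\log^2\lambda$ and $\mathbf ES_\lambda^3\le Cn^2\log^3\lambda$.*

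*(c) Given $G$ and $Y$, the value $f(Y_t)$ and the pair $(f,g)(Y_t)$ have densities at most $1$.*

**Proof** At $o$, the matrix $B$ is a standard complex Gaussian $(n-1)\times n$ matrix. Thus $\det BB^*$ is a product of independent Gamma variables with parameters $2,\dots,n$. The variable $D=\det BB^*/n!$ has mean $1$, and
$$\mathbf ED^{-1}=n,\qquad \mathbf ED^{-1/2}=\prod_{k=2}^n\frac{\sqrt k\,\Gamma(k-\frac12)}{\Gamma(k)}\le Cn^{3/8}.\tag{3.5}$$
Let $\mathbf Q$ be the probability measure with density $D$.

Let $\Psi(G,y)\ge0$ be invariant under simultaneous unitary changes of $G$ and $y$, and let $\tilde G$ be an unconditioned Gaussian system. Rice's formula [2] and invariance give
$$\mathbf E\int_{\{\tilde G=0\}}\Psi(\tilde G,y)\,d\mathrm{Area}(y)=c_{n,d}\,\mathbf E_{\mathbf Q}\Psi(G,o),$$
where $c_{n,d}$ does not depend on $\Psi$. Brownian motion on a compact surface preserves area. So the left side is unchanged when the heat semigroup of the curve is applied to $\Psi$, and the new function is again invariant. Therefore
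$$\mathbf E_{\mathbf Q}\Psi(G,Y_t)=\mathbf E_{\mathbf Q}\Psi(G,o).\tag{3.6}$$

It now suffices to estimate under $\mathbf Q$ at $o$. There the singular values of $B$ are those of a standard $(n-1)\times(n+1)$ matrix. Their squares form the determinantal Laguerre ensemble with weight $y^2e^{-y}$. Let $m(x)$ be the number of singular values at most $x$. The classical bound $|L_k^{(2)}(y)|\le\binom{k+2}2e^{y/2}$ gives
$$\mathbf E_{\mathbf Q}m(x)=\int_0^{x^2}\sum_{k=0}^{n-2}\frac{k!}{(k+2)!}L^{(2)}_k(y)^2y^2e^{-y}dy\le(\sqrt n\,x)^6 .\tag{3.7}$$
After deleting $k$ rows, the squared Frobenius norm of the pseudoinverse has mean at most $n/(k+2)$. Interlacing gives $\mathbf E_{\mathbf Q}m(x)\le k+nx^2/(k+2)$, and hence $\mathbf E_{\mathbf Q}m(x)\le2\sqrt n\,x$.

The number of points of this ensemble in an interval is distributed as a sum of independent Bernoulli variables [10]. So $\mathbf E_{\mathbf Q}m^6\le C(\mathbf E_{\mathbf Q}m+(\mathbf E_{\mathbf Q}m)^6)\le C(\sqrt n\,x)^6$. Since
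$$S_\lambda\le\sqrt n+\int_{1/\lambda}^{\sqrt n}m(x)x^{-2}dx,$$
Minkowski's inequality yields
$$\|S_\lambda\|_{L^6(\mathbf Q)}\le C\sqrt n\log\lambda.\tag{3.8}$$

Under $\mathbf Q$, the second derivative $G''$ in the chart at $o$ is still Gaussian and independent of $B$. The number $S\kappa$ is the supremum of $\operatorname{Re}q^*G''(y,y')$. Here $q$ ranges over an ellipsoid with semiaxes $(\sigma\sigma_i)^{-1/2}$, and $y,y'$ over one with semiaxes $1$ and $(\sigma/\sigma_i)^{1/2}$. The increments of this process have standard deviation at most
$$C\big(\|\delta q\|+\sigma^{-1}\|\delta y\|+\sigma^{-1}\|\delta y'\|\big).$$
The Sudakov–Fernique inequality [19] bounds its expected supremum by
$$C\big(\sqrt{S/\sigma}+\sigma^{-1}\sqrt{1+\sigma S}\big)\le CS.$$
Its variance is at most $CS^2$, so Gaussian concentration gives $\mathbf Q(\kappa\ge C+x)\le e^{-cx^2}$.

By (3.6), all these bounds hold at $Y_t$. For $Z\ge0$, Hölder's inequality and (3.5) give
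$$\mathbf EZ\le\sqrt n\,\|Z\|_{L^2(\mathbf Q)},\qquad \mathbf EZ\le Cn^{1/4}\|Z\|_{L^3(\mathbf Q)} .$$
This proves (a) and (b).

For (c), $f$ is independent of $(G,Y)$, and $f(Y_t)$ and $g(Y_t)$ are orthonormal linear functionals of $f$. The pair is therefore $\xi k$ plus an independent Gaussian vector with covariance $I-kk^*$, for some $k\in\mathbb C^2$ with $\|k\|\le1$. Its component along $k$ is $\|k\|\xi+(1-\|k\|^2)^{1/2}\xi'$, with $\xi'$ standard Gaussian. One of the two coefficients is at least $1/\sqrt2$, so this component has density at most $2/\pi$. The other component is standard Gaussian and independent. The same argument applies to $f(Y_t)$ alone. □

We now transfer these estimates to discrete sequences. A random point $\chi(w)$ is a *move* from a regular point $X$ if the following holds, given $F$ and the past. There is a variable $z$, uniform on the disc $|z|\le R/12$, such that
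$$\|w\|_B\le R,\qquad\|\Theta(w)-zv\|_B\le\lambda^{-16}R\tag{3.9}$$
with probability at least $1-\lambda^{-3}$.

**Theorem 3.7** *Let $X^0=o,X^1,\dots$ be a random sequence such that, on $\Omega$, the point $X^{j+1}$ is a move from $X^j$ whenever $X^j$ is regular. Let $\nu$ be the first $j$ with $r(X^j)\le\varepsilon$, $S(X^j)\ge\lambda$ or $j=\lambda$. Then:*

*(a) $\mathbf E\nu\le C(n^{5/4}+n\log d)\log^6\lambda$.*

*(b) If an event $\mathcal A$ of probability $\delta$ is independent of the sequence given $F$, then*
$$\mathbf E[\nu1_{\mathcal A}]\le C(n^{4/3}+n\log d)\,\delta^{1/3}\log^6\lambda+C/\lambda.$$

*(c) With probability at least $1-\lambda^{-1/2}$, the event $\Omega$ holds, $r(X^\nu)\le\varepsilon$ and $\alpha(X^\nu)\ge\lambda^{-3}$.*

**Proof** *The coupling.* Fix $F\in\Omega$. We construct $Y$ and times $0=t_0\le t_1\le\cdots$ so that, while the coupling lasts,
$$\operatorname{dist}(X^j,Y_{t_j})\le\lambda^{-13},\qquad\angle(\mathbb CF(X^j),\mathbb Cb)\le j\lambda^{-16}.\tag{3.10}$$

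Suppose that (3.10) holds, $j<\lambda$, and $X^j$ is regular. In the chart at $X^j$, the curve $\mathcal C$ is locally a level set $H=\beta$ with $\|\beta\|\le2L\lambda^{-15}$. By Lemma 3.4(a), $\Theta$ is injective on $\|w\|_B\le R$, and its image contains the ball of radius $9R/10$. Hence
$$\psi(\zeta)=\chi\big(\Theta^{-1}(\zeta v+B^\dagger\beta)\big),\qquad|\zeta|\le R/2,$$
is a holomorphic parametrization of a piece of $\mathcal C$. It distorts lengths by at most a factor $2$. By (3.1) and (3.10), $Y_{t_j}=\psi(\zeta_0)$ with $|\zeta_0|\le2\lambda^{-13}$.

Draw $\rho$ with the law of $|z|$. Run $Y$ until the first time $t_{j+1}$ at which its coordinate satisfies $|\zeta-\zeta_0|=\rho$. By conformal invariance, the final coordinate $z'$ is uniform on the disc of radius $R/12$ about $\zeta_0$. We can thus couple this piece of $Y$ with the move so that
$$\mathbf P(z'\ne z)\le C|\zeta_0|/R\le C\lambda^{-4}.$$
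If $z'=z$ and (3.9) holds, then $\operatorname{dist}(X^{j+1},Y_{t_{j+1}})\le CL\lambda^{-14}$. Together with Lemma 3.4(c), this gives (3.10) for $j+1$.

We end the construction at $\nu$, at an earlier irregular point, or when $z'\ne z$ or (3.9) fails. From then on $Y$ runs freely. Given everything before it, each piece is a stopped Brownian motion. By the strong Markov property, the whole path is Brownian motion on $\mathcal C$ given $F$. Lemma 3.4(b) shows that every piece ends before $\tau$.

*Exceptional sets.* Consider the subsets of $\mathcal C$
$$E_1=\{S\ge\lambda/2\},\qquad E_2=\{S\le2\lambda,\ \kappa\ge\tfrac13\log\lambda\},$$
$$E_3=\{S\le\lambda,\ r\le2\varepsilon,\ \alpha\le2\lambda^{-3}\}.$$
Let $\pi_i$ be the probability that $\Omega$ holds and $Y$ meets $E_i$ by time $T$. We bound it by (3.4) and Lemma 3.6.

- Within distance $1/(L\lambda)$ of $E_1$ we have $\sigma\le Cn/\lambda$. So $\pi_1\le CTL^2n^5/\lambda$.
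- Within distance $\lambda^{-10}$ of $E_2$ we have $1+\kappa\ge\frac16\log\lambda$, by Lemma 3.3. So $\pi_2\le\lambda^{-3}$.
- Within distance $\varepsilon/L$ of $E_3$ we have $r\le C\varepsilon$ and, by (3.2), $|g|\le CL\lambda^{-2}$. So $\pi_3\le CTL^4\lambda^{-4}$.

If the construction meets an irregular $X^j$ with $j<\nu$, then $Y_{t_j}\in E_2$ by Lemma 3.3. Consequently, outside an event of probability $C\lambda^{-2}$, the event $\Omega$ holds, $\tau\le T$, and (3.10) holds for all $j\le\nu$.

*Counting the moves.* The piece that starts at time $t_j$ has conditional mean duration at least $cR(X^j)^2$. By Lemma 3.4(b), along this piece $R(X^j)^{-2}\le C\phi(Y_t)$, where
$$\phi=S_\lambda^2\log^2\lambda+L^2+L^2r^{-2}1_{\{\varepsilon/2\le r\le L\}}\le\lambda^{17}.$$
Given $F\in\Omega$, the mean number of pieces is thus at most $C\,\mathbf E\int_0^\tau\phi(Y_t)dt$. Carry out the coupling independently of $\mathcal A$ given $F$. Since $\nu\le\lambda$, Lemma 3.5 gives
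$$\mathbf E[\nu1_{\mathcal A}]\le C\,\mathbf E\Big[1_{\mathcal A\cap\Omega}\int_0^{\tau\wedge T}\phi(Y_t)\,dt\Big]+C/\lambda.\tag{3.11}$$
By Lemma 3.6, $\mathbf E\phi(Y_t)\le Cn^{5/4}\log^4\lambda+CL^2\log\lambda$. Taking $\mathcal A$ to be the sure event proves (a).

For (b), Hölder's inequality gives $\mathbf E[1_{\mathcal A}S_\lambda^2]\le Cn^{4/3}\delta^{1/3}\log^2\lambda$. In the last term of $\phi$ we use
$$r^{-2}\le\delta^{-1/2}|g|^2r^{-2}+r^{-2}1_{\{|g|^2\le\delta^{1/2}\}}.$$
Apply (3.3), conditionally on $F$, to the first summand and Lemma 3.6(c) to the second. Their total contribution to (3.11) is at most $CL^2\delta^{1/2}\log^3\lambda$. This proves (b).

For (c), Markov's inequality gives $\mathbf P(\nu=\lambda)\le\mathbf E\nu/\lambda$. Suppose that $\nu<\lambda$, that we are outside the exceptional event above, and that $Y$ avoids $E_1\cup E_3$ until time $T$. Then $S(X^\nu)<\lambda$ by Lemma 3.3, so $r(X^\nu)\le\varepsilon$. Lemma 3.1(b) now gives $\alpha(X^\nu)\ge\lambda^{-3}$. Since $n^5\le\lambda^{1/4}$ and $L^2\le\lambda^{1/15}$, the excluded events have total probability at most $\lambda^{-1/2}$. □

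## 4. Number of iterations

It remains to check that both algorithms produce moves.

**Theorem 4.1** *Under Assumption 3.1, let $\lambda\ge\lambda_0$. With probability at least $1-2\lambda^{-1/2}$, Algorithm 2.1 returns an approximate zero within $\lambda^{79}$ iterations.*

**Proof** Put $s=\lambda^{-38}$. Ignore Step 1 and divide the iterates into blocks. Let a block start at a regular point $X$, with $F\in\Omega$, and let $w_k$ be the iterates in the chart at $X$. In all other cases the block is empty.

While $\|w_k\|_B\le R/2$, the next iterate is a bounded holomorphic function of $z$ on $|z|\le1/2$. Its derivative at $0$ is parallel to $V(w_k)$ and has Euclidean norm in $[1/2,2]$. Cauchy's estimate gives $\|\Theta''\|_B\le C/R$ near $w_k$. By (3.1),
$$\Theta(w_{k+1})-\Theta(w_k)=\theta_kzv+O(\lambda^{11}|z|^2),\qquad \tfrac13\le|\theta_k|\le3,\tag{4.1}$$
in the norm $\|\cdot\|_B$, for $|z|\le s$. Write $\Theta(w_k)=\zeta_kv+e_k$ with $e_k\perp v$. Since the increment (4.1) is holomorphic in $z$, both $\zeta_k$ and $e_k$ are martingales.

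Realize each $z$ as the exit point of a planar Brownian motion from a circle of independent random radius. By conformal invariance, the $\zeta_k$ are then interpolated by a time-changed planar Brownian motion. Draw $\rho$ independently, with the law of the modulus of a uniform point in the disc of radius $R/12$. The point $Z$ where the interpolating path first reaches $|\zeta|=\rho$ is uniform on that disc.

End the block with the step during which this happens. End it earlier if $\|e_k\|_B>\lambda^{-16}R/2$, and in that case continue the Brownian motion independently to define $Z$. Throughout the block, $\|w_k\|_B\le\frac{10}9\|\Theta(w_k)\|_B\le R/2$.

Each step increases the conditional mean of $|\zeta_k|^2$ by at least $cs^2$. So the mean length of the block is at most $Cs^{-2}$. At its end, (4.1) therefore gives $\mathbf E\|e_k\|_B^2\le C\lambda^{22}s^2$, and
$$\mathbf P\big(\|e_k\|_B>\lambda^{-16}R/2\big)\le C\lambda^{72}s^2\le\lambda^{-3}.$$
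Outside this event $|\zeta_k-Z|\le Cs$, and (3.9) holds with $Z$ in place of $z$. Thus each block is a move.

The first $\lambda$ blocks contain more than $\lambda^{78}$ iterations with probability at most $C/\lambda$. By Theorem 3.7(c), with the stated probability $\Omega$ holds and the test in Step 1 is met within $\lambda^{78}$ iterations. Lemma 3.2 applies at the first such point. On $\Omega$ we have $\|F\|_W^2\le(d+1)^nL^2$, so the finishing procedure takes $O(\log\lambda)$ steps. □

**Theorem 4.2** *Under Assumption 3.1, Algorithm 2.2 stops almost surely, and its output is always an approximate zero. Its number of iterations, averaged over $F$ and the random step lengths, is at most*
$$(n^{5/4}+n\log d)\exp\big(C\sqrt{\log(n\log d)}\big).$$

**Proof** Let $F\in\Omega$ and let $X$ be regular. Let $\Phi_z$ be the composition of the maps $w\mapsto w+\gamma zV(w)$ over $\gamma\in\mathcal G_p$.

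The map $\Phi_z$ agrees with the flow of $V$ up to an error $O(z^{p+1})$. This is clear for $p=1$. In passing from $\mathcal G_{j-1}$ to $\mathcal G_j$, the times add up correctly because $\gamma_j+\bar\gamma_j=1$, and the leading errors cancel because $\gamma_j^j+\bar\gamma_j^j=0$. Moreover,
$$\sum_{\gamma\in\mathcal G_p}|\gamma|=\prod_{j=2}^p\sec\frac\pi{2j}<3,\qquad\|V\|_B\le\frac{10}9 .$$
For $\|w\|_B\le R/2$ and $|z|\le R/12$, all intermediate points thus stay within $10|z|/3<R/3$ of $w$.

By Lemma 3.4(a), $\Theta$ turns the flow of $V$ into translation along $v$. The function $\Theta(\Phi_z(w))-\Theta(w)-zv$ is therefore holomorphic in $z$, bounded by $R$, and vanishes to order $p+1$ at $0$. Schwarz's lemma bounds it by $R(12|z|/R)^{p+1}$.

Step 3 applies $\Phi_{z/2^p}$ exactly $2^p$ times, and stays in the ball of radius $R/3$. Its total error is at most $2^{-p^2}R\le\lambda^{-16}R$. Hence Step 3 is a move. It consists of $2^{2p-1}\le\exp(C\sqrt{\log\lambda})$ iterations.

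Let $\lambda_i=\lambda_0^{2^i}$. Define the runs with all parameters $\lambda_i$ in advance, independently given $F$. Since $\mathbf E\|F\|_W^2\le n(d+1)^n$, the number of finishing steps in run $i$ has second moment at most $C\log^2\lambda_i$. Theorem 3.7(a) and $\log\lambda_0\le C\log(n\log d)$ give the claimed bound for run $0$.

Run $i\ge1$ is executed only if run $i-1$ fails. By Theorem 3.7(c) and Lemma 3.2, this has probability at most $\lambda_i^{-1/4}$. Theorem 3.7(b), with the Cauchy–Schwarz inequality for the finishing steps, bounds the mean cost of these runs by
$$C\sum_{i\ge1}(n^{4/3}+n\log d)\,\lambda_i^{-1/12}\exp\big(C\sqrt{\log\lambda_i}\big)\le C.$$
Here we used $n^{4/3}+n\log d\le\lambda_1^{1/30}$. So the algorithm stops almost surely, and Lemma 3.2 certifies its output. □

## 5. Results and discussion

1. One iteration costs an evaluation of $F$ and $J$ and a linear solve. Algorithm 2.2 also needs one singular value decomposition per move. The input has $N=n\binom{n+d}d\ge n^3/2$ coefficients. Counting a decomposition as $O(n^3)$ operations, the average cost in exact arithmetic is $n^{5/4+o(1)}N$ whenever $\log d\le n^{1/4}$.

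2. For a common degree this improves on the $O(n^4d^2)$ steps and $O(n^6d^4N)$ operations of [12]. The method of [12], unlike ours, also treats unequal degrees.

3. The step lengths must be allowed to be complex in our proof. We make no claim about the secant choice of $a_k$ in [20]. The question of [1] about the straight path $F(x)=tF(x_0)$ also remains open, because that path depends on $f$ and (3.6) does not apply to it.

4. The bounds are asymptotic. The constants, and the exponent in Theorem 4.1, have not been optimized, and no numerical experiments are reported.

## 6. Conclusion

For complex Gaussian systems of a common degree, a random choice of the vector $a_k$ in the rational model makes the Gauss–Newton-like iteration a global solver of average polynomial complexity. It needs no start system and no search direction other than Newton's.

Two cases lie outside the argument. For unequal degrees, the Newton curve no longer has a unitarily invariant law. For real systems (see [13]), the Newton curve is one-dimensional and may close up before it reaches a root.
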